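# How Fresh Can Historical Embeddings Be? Optimal Out-of-Batch Updates via Increment Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale training of graph neural networks (GNNs) often replaces out-of-batch neighbors with stored embeddings, which go stale as the weights move. GraphFM-OB refreshes them with a momentum step. We ask how much any such update can gain, and answer up to a constant factor for every graph, partition and node. Suppose there are $M$ batches, embeddings move by at most $\eta$ per iteration, and a node places aggregation weight $p_b$ on each other batch $b$. Plain histories give an aggregation error of order $\eta M\|p\|_1$. We prove that the optimal worst-case error is of order $\eta M\|p\|_{3/2}$, which is smaller by a factor of up to $M^{1/3}$. It is attained by increment momentum (IM), which applies momentum to the changes of embeddings and extends to deep networks. The lower bound allows unlimited memory and any batch order with uniform marginals. Under random reshuffling, no update improves on the $\ell_1$ rate.

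## 1. Introduction

Historical embeddings let a GNN use all neighbors of a node without expanding them recursively. GNNAutoScale (Fey et al., 2021) processes one batch of nodes per iteration and reads stored values for all other nodes. With $M$ batches, a stored value is typically about $M$ iterations old.

GraphFM-OB (H. Yu et al., 2022) exploits the fact that every batch carries fresh information about the nodes around it. It mixes this information into their histories with a momentum step. Its error bound improves one term of the GNNAutoScale bound but adds two others, and it measures lower staleness in most of its experiments. This leaves a basic question open. *How much staleness can out-of-batch updates remove, and which update removes the most?*

In this work, we show that the answer is determined by the $\ell_{3/2}$ norm of a node's aggregation weights across batches. Recently visited neighbors form a random sample, and their changes estimate how far the unvisited neighbors have moved. IM collects these changes in decaying registers, with a decay rate that depends on the weight of the sending batch. It touches only edges incident to the current batch. A matching lower bound shows that no other use of the same embeddings does better.

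We also identify what the exponent $3/2$ depends on. It becomes $1$ if batches are drawn without replacement. It becomes $2$, up to a logarithmic factor in the error, if the embeddings move independently of the batches drawn. Training gives no such independence, because each weight update depends on its batch.

## 2. Related Work

**Historical embedding methods** include VR-GCN (Chen et al., 2018), which uses histories as control variates for sampled neighbors. GNNAutoScale and GraphFM bound the aggregation error by summing the errors of individual neighbors, which gives the $\ell_1$ rate. LMC (Shi et al., 2023) also compensates backward messages. Xue et al. (2024) reduce staleness with extra forward passes. SNI-GNN (G. Yu et al., 2026) extrapolates histories and bounds the error when second differences are small. We assume only bounded first differences. We know of no earlier lower bound on staleness that covers all update rules.

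**Variance reduction methods** supply the main ingredient of IM. For one node, GNNAutoScale corresponds to the SAG estimator (Le Roux et al., 2012), and IM is a moving average of the SAGA estimator (Defazio et al., 2014). For equal weights, our rate $\eta M^{2/3}$ has the exponent familiar from nonconvex SAGA (Reddi et al., 2016). Our contributions are the weight-dependent rates, their optimality for every weight vector, and the extension across layers. SPIDER (Fang et al., 2018) and MSVR (Jiang et al., 2022) evaluate a sample at two parameter values. They lie outside our model, which allows one forward pass at the current weights.

**Minimax estimation** supplies the two-point method used in our lower bound (Tsybakov, 2009). The cube root is that of pointwise Lipschitz regression (Stone, 1980). A fractional norm also governs instance-optimal identity testing (Valiant and Valiant, 2017).

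## 3. The Proposed Increment Momentum Method

**Notations.** The nodes are split into batches $B_1,\dots,B_M$ with $M\ge4$. Iteration $t=0,1,\dots$ processes batch $b_t$. The aggregator has weights $P_{vu}\ge0$ with $\sum_uP_{vu}=1$, as the mean aggregator does. The full-neighborhood embeddings under the current weights are

$$h_v^k(t)=\phi_t^k\Big(\sum_uP_{vu}h_u^{k-1}(t)\Big),\qquad k=1,\dots,K,$$

where, for example, $\phi^k_t(a)=\sigma(W_t^ka)$. Here $h_v^0(t)$ is the lowest layer that depends on the weights, and it is computed only when $v$ is in the batch. The histories $\tilde h_v^k$ start at $h_v^k(0)$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, with the Euclidean norm inside.

The *profile* $p_v\in\mathbb R^M$ of node $v$ has entries $p_{v,b}=\sum_{u\in B_b}P_{vu}$, except that the entry of its own batch is zero. Thus $\|p_v\|_1$ is the weight of its cut edges.

**Assumption 1.** The embeddings $h_u^0(t)$ and the maps $\phi_t^k$ are determined before $b_t$ is drawn, and may depend on all earlier iterations. Each $\phi_t^k$ is 1-Lipschitz. For all $u$, $t$ and $k<K$, we have $\|h_u^k(t+1)-h_u^k(t)\|\le\eta$.

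At a single node this gives a *tracking problem*. There are weights $p_b\ge0$, not all zero, and signals $f_b(t)$ with $f_b(0)$ known. The signals are *admissible* if they are determined before $b_t$ is drawn and move by at most $\eta$ per iteration. Iteration $t$ reveals $f_{b_t}(t)$. Before that draw, a method must output an estimate $\hat y(t)$ of

$$y(t)=\sum_bp_bf_b(t).$$

For node $v$, take $p=p_v$ and let $f_b$ be the $P$-weighted average of $h_u^0$ over its neighbors in $B_b$. Then $y(t)$ is the out-of-batch part of its first aggregation.

**Motivation of Algorithmic Design.** Let the draws be independent and uniform, and let $g_b(t)$ be the last observed value of $f_b$. GNNAutoScale outputs $\sum_bp_bg_b(t)$. For $f_b(t)=\eta t$, its mean error tends to $\eta M\|p\|_1$, since the mean age of $g_b$ tends to $M$.

GraphFM-OB instead moves the history of an out-of-batch node a fraction $\beta$ toward the value computed from its in-batch neighbors. Different batches give different values, so an error remains even when the weights do not move.

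**Proposition 1.** Let $\eta=0$ and $\phi^1_t=\mathrm{id}$. Let $v$ have equally many neighbors in each of $m$ other batches, with $h^0_u=1$ in half of these batches and $h^0_u=-1$ in the rest. Let $h^0=0$ on its own batch. Then the mean squared error of the GraphFM-OB history of $h_v^1$ tends to $m\beta^2/(1+m\beta(2-\beta))$.

To remove this floor, we average an unbiased estimate whose noise is proportional to the *increment* $f_b-g_b$. With $X_b(t)=\mathbf 1\{b_t=b\}$ and $z_b(0)=f_b(0)$, set

$$z_b(t+1)=(1-\alpha_b)z_b(t)+\alpha_b\big[g_b(t)+MX_b(t)\,(f_b(t)-g_b(t))\big],\tag{1}$$

and output $\hat y=\sum_bp_bz_b$. A small rate $\alpha_b$ adds lag, and a large one adds noise. Lags add linearly across batches, while noises add in squares. Balancing the two leads to

$$w_b=\big(p_b/\|p\|_{3/2}\big)^{1/2}.$$

Summing over $b$ with $p_b>0$, these numbers satisfy

$$\sum_bw_b^3=1,\qquad\sum_bp_bw_b=\|p\|_{3/2},\qquad\sum_bp_b^2/w_b=\|p\|_{3/2}^2.\tag{2}$$

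Given a parameter $\lambda\ge1$, we let $\alpha_b$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ that is at most $1/(\lambda Mw_b)$. We write $\alpha_{v,b}$ for the rates obtained from $p_v$.

### 3.1 Increment Momentum for Out-of-Batch Nodes

By (1), the difference $r_b=z_b-g_b$ obeys

$$r_b(t+1)=(1-\alpha_b)r_b(t)+X_b(t)(M\alpha_b-1)(f_b(t)-g_b(t)).\tag{3}$$

Batches with the same rate can therefore share one register.

**Algorithm 1 (IM).** Start all registers $R^k_{v,\alpha}$ at zero. At iteration $t$:

1. Draw $b_t$ uniformly and independently of the past. Put $B=B_{b_t}$, and compute $\hat h_v^0=h_v^0(t)$ for $v\in B$.
2. For $k=1,\dots,K$ and $v\in B$, compute
$$\hat h_v^k=\phi_t^k\Big(\sum_{u\in B}P_{vu}\hat h_u^{k-1}+\sum_{u\notin B}P_{vu}\tilde h_u^{k-1}+\sum_\alpha R^k_{v,\alpha}\Big).$$
3. Multiply every register $R^k_{v,\alpha}$ by $1-\alpha$.
4. For each $k$ and each $v$ with $p_{v,b_t}>0$, take $\alpha=\alpha_{v,b_t}$ and add to $R^k_{v,\alpha}$ the vector
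$$(M\alpha-1)\sum_{u\in B}P_{vu}\big(\hat h_u^{k-1}-\tilde h_u^{k-1}\big).$$
5. Store $\tilde h_u^k\leftarrow\hat h_u^k$ for all $u\in B$ and all $k$, and update the weights.

Step 3 is applied lazily with timestamps. Each node keeps at most $\log_2(\lambda M)+2$ registers per layer. Setting all rates to $1/M$ recovers GNNAutoScale.

**Error Analysis.** Errors of $\hat h_v^k$ below are conditional on $v$ being in the batch. The proof is in Appendix A.

**Theorem 1.** Suppose Assumption 1 holds.

(a) With $\lambda=1$, for all admissible signals and all $t$,

$$\|\hat y(t)-y(t)\|_{L^2}\le5\,\eta M\|p\|_{3/2}.$$

In particular, $\|\hat h_v^1(t)-h_v^1(t)\|_{L^2}\le5\eta M\|p_v\|_{3/2}$ for every node $v$.

(b) Let $\kappa=\max_v\|p_v\|_{3/2}$ and $\lambda=\max\{1,2K\kappa\}^2$. For all $v$, $t$ and $k\le K$,

$$\|\hat h_v^k(t)-h_v^k(t)\|_{L^2}\le8\lambda k\,\eta M\kappa .$$

Thus the error grows linearly with depth while $K\le1/(2\kappa)$, and polynomially beyond that.

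### 3.2 Limits of Out-of-Batch Updates

We now let a method choose its own batches adaptively, with unlimited memory, computation and randomness. We call it *fair* if $\Pr(b_t=b)=1/M$ for all $t$, all $b$ and all admissible signals. This includes independent draws, random reshuffling, a cyclic order with a random start, and schemes that deliberately revisit batches.

**Theorem 2.** For every fair method, every $p$ and every $T\ge M/4$, there are admissible scalar signals such that

$$\mathbb E|\hat y(T)-y(T)|\ge\tfrac1{100}\,\eta M\|p\|_{3/2}.$$

The bound transfers to any node $v$ of any partitioned graph. Take $\phi^1_t=\mathrm{id}$, give all nodes of $B_b$ the embedding $f_b$, and give zero to batches with $p_{v,b}=0$. Then $h_v^1=y$. Under independent draws, conditioning on $v$ being in the batch changes nothing.

The staleness score of H. Yu et al. (2022) measures a stored embedding whether or not its node is in the batch. At the first aggregation, this is the same tracking problem with the node's own batch included in $p$. The sum $\sum_bp_bg_b$ can be maintained by sending the same increments. So Theorems 1(a) and 2 also determine the optimal order of that score.

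The next result shows that both the batch order and the dependence of the signals on past batches matter.

**Theorem 3.**

(a) Suppose a fair method draws each batch exactly once per epoch of $M$ iterations. If $j$ iterations of the current epoch precede $T$, then some admissible signals give

$$\mathbb E|\hat y(T)-y(T)|\ge\eta\|p\|_1\frac{j(j+1)}{2M}.$$

(b) Suppose the signals are fixed in advance. For $T\ge M/4$, every fair method has worst-case $L^2$ error at least $\eta M\|p\|_2/9$. With independent uniform draws, some estimator has $L^2$ error $O(\eta M\|p\|_2\sqrt{\log M})$.

Theorems 2 and 3 are proved in Appendices B and C.

## 4. Comparisons

The comparisons here are analytical, and we report no experiments.

| Method or setting | Worst-case error at the first aggregation |
|---|---|
| GNNAutoScale | $\Theta(\eta M\lVert p\rVert_1)$ |
| GraphFM-OB (stored embedding), fixed $\beta>0$ | does not vanish with $\eta$ |
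| Best update under reshuffling, second half of an epoch | $\Theta(\eta M\lVert p\rVert_1)$ |
| **IM, optimal among all fair methods** | $\Theta(\eta M\lVert p\rVert_{3/2})$ |
| Best fair method, signals fixed in advance | $\eta M\lVert p\rVert_2$, up to $O(\sqrt{\log M})$ |

**Graphs without good clusters.** Consider mean aggregation on any $n$-node graph whose neighborhoods have at least $3M\ln(100nM)$ nodes. Assign the nodes to batches independently and uniformly. By a Chernoff bound and a union bound, with probability at least $0.99$ no batch holds more than a $2/M$ fraction of any neighborhood. Since $\|p\|_{3/2}\le\|p\|_\infty^{1/3}\|p\|_1^{2/3}$, we get $\kappa\le(2/M)^{1/3}$.

For $K\le(M/16)^{1/3}$, IM then has error at most $11k\eta M^{2/3}$ at layer $k$. The worst-case error of GNNAutoScale tends to at least $\eta(M-2)$ already at the first layer.

**Choosing a partition.** Clustering reduces the cut weight $\|p_v\|_1$. Under the optimal update, it also matters how that weight is distributed. Spreading it evenly over $m$ batches reduces the error by a factor of order $m^{1/3}$.

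**One register.** A node may use the single rate $\alpha=M^{-1}(\|p\|_1/\|p\|_2)^{2/3}$. Lemma 1 below then gives the tracking error $(1+\sqrt2)\,\eta M\|p\|_1^{1/3}\|p\|_2^{2/3}$. This has the optimal order when the nonzero weights are equal.

## 5. Conclusion

Out-of-batch updates can reduce the aggregation error from order $\eta M\|p\|_1$ to order $\eta M\|p\|_{3/2}$, and no further. IM achieves this by applying momentum to increments and drawing batches with replacement.

Optimality is proved for the first aggregation, and deeper layers have an upper bound only. The constants are not optimized, so the bounds show a gain only when the cut weight is spread over many batches. All results concern the forward pass and leave aside the bias from dropped backward messages.

# Appendix

## A. Error Analysis of IM

### A.1 Setting and Lemma

Let $\mathcal F_t$ contain everything determined before $b_t$ is drawn. In this appendix, $b_t$ is uniform and independent of $\mathcal F_t$. Deeper layers receive inexact inputs, so we allow observation errors.

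**Lemma 1.** Let $f_b$ be admissible. Let $\hat f_b(t)$ be $\mathcal F_t$-measurable, with $\hat f_b(0)=f_b(0)$ and $\|\hat f_b(t)-f_b(t)\|_{L^2}\le\epsilon$ for all $b$ and $t$. Run (1) on $\hat f_b$ with any rates $\alpha_b\in(0,1]$. Then

$$\|\hat y(t)-y(t)\|_{L^2}\le\epsilon\|p\|_1+\eta\sum_b\frac{p_b}{\alpha_b}+(\sqrt2\,\eta M+2\epsilon)\Big(M\sum_bp_b^2\alpha_b\Big)^{1/2}.$$

*Proof.* Put $\Delta_b(s)=\hat f_b(s)-g_b(s)$. The bracket in (1) equals $\hat f_b(s)+(MX_b(s)-1)\Delta_b(s)$. Unrolling gives $\hat y(t)=\sum_bp_bA_b+N$, where

$$A_b=(1-\alpha_b)^tf_b(0)+\sum_{s<t}\alpha_b(1-\alpha_b)^{t-1-s}\hat f_b(s),$$

$$N=\sum_{s<t}\sum_bc_{b,s}(MX_b(s)-1)\Delta_b(s),\qquad c_{b,s}=p_b\alpha_b(1-\alpha_b)^{t-1-s}.$$

The vector $A_b$ is the average of $\hat f_b(\max\{t-G,0\})$ over a geometric variable $G\ge1$ with mean $1/\alpha_b$. Hence $\|A_b-f_b(t)\|_{L^2}\le\epsilon+\eta/\alpha_b$. This gives the first two terms.

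Next we bound $\Delta_b(s)$. Let $\tau$ be the last draw of $b$ before $s$, or $0$ if there is none. Then $g_b(s)=\hat f_b(\tau)$. The age $s-\tau$ is stochastically dominated by a geometric variable with mean $M$, so

$$\|f_b(s)-f_b(\tau)\|_{L^2}\le\sqrt2\,\eta M.$$

For $r\ge1$, the event $\{\tau=r\}$ depends only on $b_r,\dots,b_{s-1}$, and is therefore independent of $\mathcal F_r$. The observation error at time $0$ is zero. It follows that $\|\hat f_b(\tau)-f_b(\tau)\|_{L^2}\le\epsilon$, and so

$$\|\Delta_b(s)\|_{L^2}\le D:=\sqrt2\,\eta M+2\epsilon.$$

The $s$-th term of $N$ is $Mc_{b_s,s}\Delta_{b_s}(s)$ minus its conditional mean given $\mathcal F_s$. These terms are martingale differences. Using $\sum_sc_{b,s}^2\le p_b^2\alpha_b$, we obtain

$$\mathbb E\|N\|^2\le\sum_{s<t}M\sum_bc_{b,s}^2D^2\le MD^2\sum_bp_b^2\alpha_b.\tag{4}$$

This gives the third term. ∎

### A.2 Proof of Theorem 1

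The chosen rates satisfy $\alpha_b\le1/(\lambda Mw_b)$ and $1/\alpha_b\le1+2\lambda Mw_b$. By (2) and $\|p\|_1\le M^{1/3}\|p\|_{3/2}$,

$$\sum_b\frac{p_b}{\alpha_b}\le3\lambda M\|p\|_{3/2},\qquad M\sum_bp_b^2\alpha_b\le\frac{\|p\|_{3/2}^2}{\lambda}.\tag{5}$$

Lemma 1 with $\epsilon=0$ and $\lambda=1$ proves the tracking bound in (a), since $3+\sqrt2<5$.

For *every* node $v$, define $\hat h_v^k(t)$ as the value that Steps 1 and 2 would produce if its batch were drawn at time $t$. This value is $\mathcal F_t$-measurable, so its error has the same law as the actual error conditional on that draw. Put

$$\epsilon_k=\sup_{v,t}\|\hat h_v^k(t)-h_v^k(t)\|_{L^2}.$$

Then $\epsilon_0=0$, and $\hat h_v^k(0)=h_v^k(0)$ for all $k$.

Fix $v$ and $k\ge1$. For $p_{v,b}>0$, let $f_b$ and $\hat f_b$ be the $P_{v\cdot}$-weighted averages of $h^{k-1}_u$ and $\hat h^{k-1}_u$ over $B_b$. They satisfy the hypotheses of Lemma 1 with $\epsilon=\epsilon_{k-1}$.

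By (3), the last two sums in Step 2 equal $\sum_bp_{v,b}(g_b+r_b)=\hat y$. The in-batch sum has error at most $(1-\|p_v\|_1)\epsilon_{k-1}$. Since $\phi_t^k$ is 1-Lipschitz, Lemma 1 and (5) give

$$\|\hat h_v^k(t)-h_v^k(t)\|_{L^2}\le\Big(1+\frac{2\|p_v\|_{3/2}}{\sqrt\lambda}\Big)\epsilon_{k-1}+(3+\sqrt2)\lambda\,\eta M\|p_v\|_{3/2}.$$

The case $k=1$, $\lambda=1$ completes (a). In (b), we have $2\kappa/\sqrt\lambda\le1/K$. Hence

$$\epsilon_k\le(3+\sqrt2)\lambda\eta M\kappa\sum_{j<k}(1+1/K)^j\le(3+\sqrt2)(e-1)\lambda k\eta M\kappa\le8\lambda k\eta M\kappa.\qquad∎$$

### A.3 Proof of Proposition 1

The exact value is $h_v^1=0$. With probability $1/M$, the batch of $v$ is drawn and the history is reset to $0$. With probability $m/M$, the history $x$ becomes $(1-\beta)x\pm\beta$, with a fair independent sign. Otherwise it is unchanged. Its second moment therefore obeys

$$V_{t+1}=\Big(1-\frac{m+1}M\Big)V_t+\frac mM\big((1-\beta)^2V_t+\beta^2\big).$$

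This recursion is a contraction whose fixed point is the stated value. ∎

## B. Proof of Theorem 2

Let $L=\lfloor M/4\rfloor$, so that $M/7\le L\le M/4$. Index time by $i=t-(T-L)$. Put $\ell_b=Lw_b/2\le L/2$.

**The signals.** Let $\xi_b$ be independent and uniform on $[-1,1]$, and let $\theta\in\{0,1\}$. Set $f_b=0$ for $i\le0$. For $1\le i\le L$, set

$$f_b=\eta\big[\,i\,\xi_b+\theta(1-|\xi_b|)(i-L+\ell_b)_+\big]$$

up to and including the first index $i\ge1$ at which $b$ is drawn. After that draw, or after $i=L$, hold $f_b$ constant. Each step has size at most $\eta(|\xi_b|+1-|\xi_b|)=\eta$ and depends only on earlier draws. So the signals are admissible for both values of $\theta$.

**The two cases are hard to distinguish.** Let $\mathbb P_\theta$ be the law of the transcript, which consists of the method's internal randomness and all draws and observations before $T$. Only the first draw of a batch $b$ at an index $1\le i\le L-1$ reveals anything new. At that moment, $\xi_b$ is independent of the transcript so far. The observation divided by $\eta i$ is

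$$\xi_b+s(1-|\xi_b|),\qquad s=\frac{\theta(i-L+\ell_b)_+}{i}\le\frac{\ell_b}{L}=\frac{w_b}2\le\frac12.$$

The map $\xi\mapsto\xi+s(1-|\xi|)$ is a bijection of $[-1,1]$, with slopes $1+s$ and $1-s$ on the two halves. The Kullback–Leibler divergence of the resulting law from the uniform law is thus $-\frac12\ln(1-s^2)\le s^2$.

For batch $b$, at most $\ell_b$ indices $i\le L-1$ have $s>0$. By fairness, $b$ is drawn at each of them with probability $1/M$. The chain rule and (2) give

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_b\frac{\ell_b}M\cdot\frac{w_b^2}4=\frac L{8M}\le\frac1{32}.$$

By Pinsker's inequality, the total variation distance is at most $1/8$.

**The two targets are far apart.** Let $\mathcal U$ be the set of batches not drawn at any index $1\le i\le L-1$. Define

$$Z=\eta\sum_{b\in\mathcal U}p_b\ell_b,\qquad Z_*=\eta\sum_bp_b\ell_b=\frac{\eta L}2\|p\|_{3/2}.$$

Then $0\le Z\le Z_*$. Fairness gives $\Pr(b\in\mathcal U)\ge3/4$, so $\mathbb E_1Z\ge\frac34Z_*$.

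Given the transcript, the variables $\xi_b$ with $b\in\mathcal U$ remain independent and uniform. The other signals equal their last observed values, whose weighted sum we denote by $y_*$. Therefore

$$\mathbb E_\theta[y(T)\mid\text{transcript}]=y_*+\theta Z/2.$$

Write $\hat y=\hat y(T)$. Jensen's inequality and the triangle inequality yield

$$\begin{aligned}
\sum_{\theta=0}^1\mathbb E_\theta|\hat y-y(T)|
&\ge\int\big(|\hat y-y_*|+|\hat y-y_*-Z/2|\big)\,d(\mathbb P_0\wedge\mathbb P_1)\\
&\ge\frac12\Big(\mathbb E_1Z-\frac{Z_*}8\Big)\ge\frac5{16}Z_*.
\end{aligned}$$

One value of $\theta$ therefore gives error at least $\frac5{64}\eta L\|p\|_{3/2}\ge\frac1{100}\eta M\|p\|_{3/2}$. ∎

**Remark.** These signals come from a linear layer with two weights per batch. Its fixed inputs are $(\xi_b,\theta(1-|\xi_b|))$. Its weights are the two ramps $\eta i$ and $\eta(i-L+\ell_b)_+$, stopped as above, so each weight moves by at most $\eta$ per iteration. The weights depend only on past draws. The bound therefore holds even for methods that see the weights, provided they access the inputs only through in-batch embeddings.

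## C. Proof of Theorem 3

**Part (a).** Keep $f_b=0$ until $b$ is drawn in the current epoch. Afterwards, move it by $\theta\eta$ per iteration, where $\theta=\pm1$. All observations before $T$ are zero for both signs, while

$$y(T)=\theta\eta\sum_{i=1}^ji\,p_{b_{T-i}}.$$

For one of the two signs, the mean error is at least $\mathbb E|y(T)|$. By fairness, this equals $\eta\|p\|_1j(j+1)/(2M)$.

**Part (b), lower bound.** Take $L$ and $\mathcal U$ as in Appendix B. Let $f_b(t)=\eta\xi_b(t-T+L)_+$ with independent fair signs $\xi_b$. The signs of batches in $\mathcal U$ remain independent and fair given the transcript. The mean squared error is therefore at least

$$\eta^2L^2\sum_bp_b^2\Pr(b\in\mathcal U)\ge\tfrac34\eta^2L^2\|p\|_2^2\ge(\eta M\|p\|_2/9)^2.$$

Some fixed choice of signs attains at least this average.

**Part (b), upper bound.** Extend the signals by $f_b(s)=f_b(0)$ for $s<0$, and simulate independent draws at negative times. Put $q=1-1/M$. For $1\le i<j$, define

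$$\psi_j=\frac{q^{j-1}}{j-1}-\frac{q^j}j,\qquad H_{ij}=M^2\psi_j\sum_bp_bX_b(t-i)X_b(t-j)\big(f_b(t-i)-f_b(t-j)\big).$$

We use the estimator $\hat y=\sum_bp_bg_b(t)+U$, where $U=\sum_{i<j}H_{ij}$. The series converges absolutely because $\psi_j$ decays geometrically.

*Bias.* Let $d_b(a)=f_b(t-a+1)-f_b(t-a)$. The age of $g_b(t)$ is geometric, so

$$f_b(t)-\mathbb Eg_b(t)=\sum_{a\ge1}q^{a-1}d_b(a).$$

In $\mathbb EU$, the coefficient of $p_bd_b(a)$ for $a\ge2$ is $(a-1)\sum_{j\ge a}\psi_j=q^{a-1}$. Only the term $a=1$ remains uncorrected. The bias is therefore at most $\eta\|p\|_1\le\eta\sqrt M\|p\|_2$.

*Variance.* With $\alpha_b=1/M$, recursion (1) gives $z_b=g_b$, and the terms $A_b$ in Lemma 1 are now deterministic. By (4), the variance of $\sum_bp_bg_b(t)$ is at most $2\eta^2M^2\|p\|_2^2$.

For $U$, put $\gamma_1=0$ and, for $j\ge2$,

$$\gamma_j=(j-1)\psi_j=q^{j-1}\frac{1+(j-1)/M}j\le\frac2je^{-(j-1)/(2M)}.$$

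If both draws equal $b$, then $\|H_{ij}\|\le M^2\eta p_b\gamma_j$. If the draws differ, $H_{ij}=0$. Write $H_{ji}=H_{ij}$. The Hoeffding decomposition into orthogonal one-draw and two-draw terms gives

$$\begin{aligned}
\mathbb E\|U-\mathbb EU\|^2
&\le\sum_{i<j}\mathbb E\|H_{ij}\|^2+\sum_i\mathbb E\Big\|\sum_{j\ne i}\mathbb E[H_{ij}\mid b_{t-i}]\Big\|^2\\
&\le\eta^2\|p\|_2^2\Big[M^2\sum_j(j-1)\gamma_j^2+M\sum_i\Big((i-1)\gamma_i+\sum_{j>i}\gamma_j\Big)^2\Big].
\end{aligned}$$

The bound on $\gamma_j$ gives $\sum_j(j-1)\gamma_j^2=O(\log M)$ and $\sum_i(i-1)^2\gamma_i^2=O(M)$. By Minkowski's inequality,

$$\Big(\sum_i\Big(\sum_{j>i}\gamma_j\Big)^2\Big)^{1/2}\le\sum_j\sqrt j\,\gamma_j=O(\sqrt M).$$

The variance of $U$ is thus $O(\eta^2M^2\|p\|_2^2\log M)$. Combining this with the bias and the variance of $\sum_bp_bg_b(t)$ proves the claim. ∎
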